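\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Order}{\mathrm{O}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\density}[1]{|#1\rangle\!\langle #1|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\trnorm}[1]{\norm{#1}_{\mathrm{tr}}}

\begin{document}

\title{\bf Randomizing Every Stabilizer State Does Not Make a Pauli Pad Secure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Pauli pad encrypts $n$ qubits by applying a Pauli operator selected by a
secret key. Dickinson and Nayak derived necessary conditions for its security,
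which say that it approximately randomizes every stabilizer state. We show that
these conditions are not sufficient, even when the error is exponentially
small. For \emph{every} fixed pure state $\psi$ that is not a stabilizer state,
we construct efficient pads that map all $n$-qubit stabilizer states to within
trace distance $2^{-cn}$ of the completely mixed state, but map the $n$-qubit
tensor power of $\psi$ to distance at least $2-2^{-cn}$ from it. Here $n$ is
large, and $c>0$ is a small constant that depends on $\psi$. A computationally
unbounded eavesdropper can read $\Omega(n)$ bits encoded in Pauli translates of
this state.

We then show that the conditions do suffice on average: error $\epsilon$ on
stabilizer states implies expected error at most $9\sqrt{\epsilon}$ on a
Haar-random state.
\end{abstract}

\section{Introduction}

\subsection{Testing a cipher on stabilizer states}

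Two parties who share a secret key can hide a quantum message by applying to it
a Pauli operator that depends on the key. We call such a scheme a \emph{pad}.
Perfect secrecy for $n$ qubits costs $2n$ bits of key~\cite{AMTW}. Hayden,
Leung, Shor, and Winter~\cite{HLSW} found that about half as many are enough if
the message is not entangled with the eavesdropper, and the ciphertext need
only be $\epsilon$-close to completely mixed. Ambainis and Smith~\cite{AS}
built efficient pads of this kind from small-bias spaces, and Dickinson and
Nayak~\cite{DN} gave one with $n+2\log\frac1\epsilon+\Order(1)$ bits of key.

Dickinson and Nayak also studied what a secure pad must look like (see
also~\cite{Dickinson}). On a stabilizer state, a pad acts classically: the
ciphertext records the syndrome of the Pauli operator and nothing else. So in a
secure pad this syndrome is nearly uniform, for every maximal stabilizer group.
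We call these the \emph{stabilizer conditions}.

In this article we ask whether the converse holds. \emph{Is a pad that hides
all stabilizer states secure?} If so, the security of pads would be a purely
classical notion of pseudorandomness. There are reasons to expect this. The
converse is true for $\epsilon=0$. Stabilizer states are the joint eigenvectors
of the operators from which pads are made. And for pads that act independently
on each qubit, they minimize the entropy of the ciphertext~\cite{King}.

We show that the converse fails, and that copies of any pure non-stabilizer
state witness the failure. The pads we construct hide all stabilizer states,
and indeed all states prepared with few non-Clifford gates, with exponentially
small error. Yet they expose simple product states almost completely. We also
prove that the stabilizer conditions protect Haar-typical states, so the
exposed messages are necessarily rare.

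The closest earlier result we know is due to Xu, Schwonnek, and
Winter~\cite{XSW}. They found seven Pauli operators on three qubits whose
squared expectations sum to about $2.09$ in a certain state, and to at most $2$
in every stabilizer state. Graph products make the ratio
unbounded~\cite{XSW,SLH}. It follows that stabilizer states need not maximize
the purity of the ciphertext. These examples concern specially chosen states
and the Frobenius norm, and do not by themselves give a ciphertext that is far
from completely mixed in trace norm. Our mechanism is different. It uses fourth
moments, the first at which stabilizer states differ from random
states~\cite{KG}, and this is why it applies to all pure non-stabilizer states.
Exponential gaps are also known when the \emph{measurements} are limited to
stabilizer operations~\cite{Gaps}. Here the measurements are arbitrary, and it
is the messages that are limited.

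The next two subsections fix notation and state the results.

\subsection{Preliminaries}

See~\cite{NC} for background. Logarithms are to base $2$, and $S$ denotes von
Neumann entropy. We use the trace norm $\trnorm{M}$, so that orthogonal states
are at distance $2$. We also use the Frobenius norm $\norm{M}_F$ and the norm
$\norm{M}_4=(\Tr[(M^\dagger M)^2])^{1/4}$. Pure states are identified with
their density matrices.

Let $d=2^n$ and $V_n=\mathrm{GF}(2)^{2n}$. As usual, each $v\in V_n$ labels a
tensor product $P_v$ of the matrices $\mathrm{I,X,Y,Z}$. The symplectic product
$[v,w]\in\{0,1\}$ satisfies $P_vP_w=(-1)^{[v,w]}P_wP_v$. For a state $\rho$ we
write $\rho_v=\Tr(P_v\rho)$, so that
\[
\rho=\frac1d\sum_v\rho_vP_v,\qquad \sum_v\rho_v^2=d\,\Tr\rho^2 .
\]
A real function $p$ on $V_n$ defines the map
$R_p(\rho)=\sum_wp(w)P_w\rho P_w$. This map multiplies $P_v$ by
$\hat p(v)=\sum_wp(w)(-1)^{[v,w]}$. When $p$ is a distribution, $R_p$ is a
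\emph{Pauli channel}. A \emph{pad with $m$ bits of key} is a distribution $p$
that is the image of the uniform distribution on $\{0,1\}^m$. Its error on the
message $\rho$ is
\[
\Delta_p(\rho)=\trnorm{R_p(\rho)-\frac{\id}{d}} .
\]

A \emph{Lagrangian} is an $n$-dimensional subspace $L\subset V_n$ on which the
symplectic product vanishes. A \emph{stabilizer state} is a pure state $\sigma$
with $\sigma_v=\pm1$ on some Lagrangian $L$, and $\sigma_v=0$ elsewhere. We use
two standard facts. Measuring a Pauli operator on a stabilizer state leaves a
stabilizer state. Every marginal of a stabilizer state is a uniform mixture of
orthogonal stabilizer states.

The states $P_w\sigma P_w$ and $P_{w'}\sigma P_{w'}$ are equal if $w+w'\in L$,
and orthogonal otherwise. So the eigenvalues of $R_p(\sigma)$ are the
probabilities $p(K)$ of the cosets $K$ of $L$, and
\begin{equation}\label{eq-stab}
\Delta_p(\sigma)=\sum_{K\in V_n/L}\left|p(K)-\frac1d\right| .
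\end{equation}

\begin{definition}[{Dickinson and Nayak~\cite[Theorem~1.5]{DN}}]
A distribution $p$ satisfies the \emph{stabilizer conditions with error
$\epsilon$} if the sum in~\eqref{eq-stab} is at most $\epsilon$ for every
Lagrangian $L$.
\end{definition}

We need two known measures of distance from the stabilizer states. The first is
the linear stabilizer entropy of Leone, Oliviero, and Hamma~\cite{LOH}.

\begin{definition}
For a pure state $\psi$ on $r$ qubits, let
$\mu(\psi)=1-2^{-r}\sum_v\psi_v^4$. We call $\psi$ \emph{$\delta$-magic} if
$\mu(\psi)\ge\delta$.
\end{definition}

Since $\sum_v\psi_v^2=2^r$ and $\psi_v^2\le1$, we have $\mu(\psi)\ge0$, with
equality exactly for stabilizer states.

The second measure is the generalized robustness $\xi(\rho)$ (see, e.g.,
\cite{SRPOC}). This is the least $\xi$ such that $\rho\le\xi\tau$ for some
mixture $\tau$ of stabilizer states. A state prepared from $\ket{0^n}$ by
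Clifford gates and $m$ arbitrary one-qubit gates has $\xi\le4^m$
(Appendix~\ref{app}).

\subsection{Statement of Results}

Our main result, proved in Section~\ref{sec-pad}, is the following
construction.

\begin{theorem}\label{thm-main}
Fix an integer $r\ge1$ and $\delta>0$. There are integers $C,C'$, depending
only on $r$ and $\delta$, with $C$ a multiple of $r$, such that the following
holds. For all integers $\lambda\ge1$ and $n\ge C\lambda$ there is a pad $p$ on
$n$ qubits, with at most $n+C'\lambda$ bits of key, that has these properties.
\begin{enumerate}
\item $\Delta_p(\rho)\le2^{-\lambda}$ whenever $\xi(\rho)\le2^\lambda$. In
particular, $p$ satisfies the stabilizer conditions with error $2^{-\lambda}$.
\item Suppose the marginal of $\rho$ on the first $C\lambda$ qubits is a tensor
product of $\delta$-magic pure states on $r$ consecutive qubits each. Then
$\Delta_p(\rho)\ge2-2^{-\lambda}$. Moreover, there are
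$w_1,\dots,w_{2^\lambda}\in V_n$ and a measurement that recovers a uniformly
random index $i$ from $R_p(P_{w_i}\rho P_{w_i})$ with probability at least
$1-2^{-\lambda}$.
\end{enumerate}
The Pauli operator can be computed from the key in time polynomial in $n$.
\end{theorem}

Taking $\delta=\mu(\psi)$ and $\lambda=\lfloor n/C\rfloor$, we find that the
only pure states whose tensor powers are protected by the stabilizer conditions
are the stabilizer states themselves.

\begin{corollary}\label{cor-main}
Let $\psi$ be a pure state on $r$ qubits that is not a stabilizer state. There
is a $c>0$ such that, for every sufficiently large multiple $n$ of $r$, some
pad $p$ on $n$ qubits satisfies the stabilizer conditions with error $2^{-cn}$
and has $\Delta_p(\psi^{\otimes n/r})\ge2-2^{-cn}$.
\end{corollary}

\begin{remark}\label{rem-tight}
Both statements are optimal up to the constants. Suppose $p$ satisfies the
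stabilizer conditions with error $\epsilon$. Then
$\Delta_p(\rho)\le2^{n/2}\epsilon$ for all
$\rho$~\cite[Corollary~1.6 and Proposition~2.1]{DN}, so the conditions become
sufficient at $\epsilon=2^{-\Theta(n)}$. Also,
$\Delta_p(\rho)\le2^{m/2}\epsilon$ if $\rho$ is prepared by Clifford gates and
$m$ gates $\mathrm{T}=\mathrm{diag}(1,e^{\ii\pi/4})$ (Appendix~\ref{app}).
Since $\mathrm{T}\ket{+}$ is $\frac14$-magic, the number of $\mathrm{T}$ gates
that the conditions can vouch for is $\Theta(\log\frac1\epsilon)$, in the range
of Theorem~\ref{thm-main}.
\end{remark}

We have not optimized the constants, and the value of $c$ from our proof is
very small. We make no claim that the eavesdropper's measurement is efficient.
If we give up the efficiency of the pad and double the errors, the key can be
shortened to $n+2\lambda+7$ bits (Appendix~\ref{app}). Up to an additive
constant, this is the key length of the secure pad in~\cite{DN}.

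The main ingredient is a Pauli channel on a constant number of qubits, which we
construct in Section~\ref{sec-channel}.

\begin{theorem}\label{thm-channel}
Fix $r\ge1$ and $\delta>0$. There are a multiple $b$ of $r$, a number $A\ge0$,
and a distribution $q$ on $V_b$ whose probabilities are positive dyadic
rationals, such that:
\begin{enumerate}
\item[(a)] $S(R_q^{\otimes k}(\sigma))\ge k(b-A)$ for every $k\ge1$ and every
stabilizer state $\sigma$ on $bk$ qubits;
\item[(b)] $S(R_q(\Psi))\le b-A-4$ for every tensor product $\Psi$ of $b/r$
pure $\delta$-magic states on $r$ qubits each;
\item[(c)] $R_q$ can be implemented by measuring the input and preparing a
state that depends on the outcome.
\end{enumerate}
\end{theorem}

In~(a), the state $\sigma$ may be entangled across the $k$ uses of the channel.

Finally, in Section~\ref{sec-typical} we prove an average-case converse with no
dependence on the dimension.

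\begin{theorem}\label{thm-typical}
If $p$ satisfies the stabilizer conditions with error $\epsilon$, and $\psi$ is
a Haar-random pure state, then $\E\,\Delta_p(\psi)\le9\sqrt\epsilon$.
\end{theorem}

The function $\Delta_p$ is $2$-Lipschitz on the unit sphere. By L\'evy's
lemma~\cite{Ledoux}, it therefore exceeds $10\sqrt\epsilon$ on at most a
$2e^{-\Omega(\epsilon d)}$ fraction of the pure states.

\section{A Pauli channel that favours magic states}\label{sec-channel}

In this section we prove Theorem~\ref{thm-channel}. We call a group of $r$
qubits a \emph{site}, and let $d_0=2^r$. The proof has three steps. We first
find linear maps on a site, diagonal in the Pauli basis, whose output has a
larger average $4$-norm on magic states than on stabilizer states. These maps
do not preserve Hermiticity. We next use their real and imaginary parts to
perturb the completely randomizing channel, which turns the gap in norm into a
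gap in average entropy. Last, we merge the perturbed channels into one.

For $a\in V_r$, let $\Phi_a$ be the linear map that fixes the Pauli operators
commuting with $P_a$, and multiplies the others by $\ii$. Equivalently,
\[
\Phi_a(M)=\frac{1+\ii}{2}\,\bigl(M-\ii\,P_aMP_a\bigr).
\]

\begin{proposition}\label{prop-site}
For every pure state $\psi$ of a site, and uniformly random $a\in V_r$,
\[
\E_a\norm{\Phi_a(\psi)}_4^4=\frac12\left(1+\frac{1+\mu(\psi)}{d_0}\right).
\]
\end{proposition}

\begin{proof}
Let $\psi'=P_a\psi P_a$ and $x=\Tr(\psi\psi')=\psi_a^2$. Then
\[
\Phi_a(\psi)\Phi_a(\psi)^\dagger=\tfrac12(\psi+\psi'+W),
\qquad W=\ii(\psi\psi'-\psi'\psi).
\]
We have $\Tr[(\psi+\psi')^2]=2+2x$, $\Tr W^2=2x-2x^2$, and
$\Tr[(\psi+\psi')W]=0$. Hence $\norm{\Phi_a(\psi)}_4^4=\frac12(1+2x-x^2)$. It
remains to note that $\E_a\,x=1/d_0$ and $\E_a\,x^2=(1-\mu(\psi))/d_0$.
\end{proof}

Let $B=\frac12(1+1/d_0)$ and $B'=B+\delta/(2d_0)$. Fix a power of two $g$ with
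$(B'/B)^g\ge6^4$. A \emph{cell} consists of $g$ sites, and has dimension
$D=d_0^g$. A \emph{magic product} is a tensor product of $\delta$-magic pure
states, one on each site.

For $\mathbf a=(a_1,\dots,a_g)\in V_r^g$, the map
$\Phi_{\mathbf a}=\Phi_{a_1}\otimes\dots\otimes\Phi_{a_g}$ multiplies $P_v$ by
a number $\phi_{\mathbf a}(v)\in\{\pm1,\pm\ii\}$, with $\phi_{\mathbf a}(0)=1$.
For a state $\rho$ of the cell, define the Hermitian matrices
\[
G_{\mathbf a}=\frac1D\sum_{v\ne0}\mathrm{Re}\,\phi_{\mathbf a}(v)\,\rho_vP_v,
\qquad
H_{\mathbf a}=\frac1D\sum_{v\ne0}\mathrm{Im}\,\phi_{\mathbf a}(v)\,\rho_vP_v .
\]
They satisfy
\begin{equation}\label{eq-GH}
G_{\mathbf a}+\ii H_{\mathbf a}=\Phi_{\mathbf a}(\rho)-\frac{\id}{D},
\qquad
\Tr G_{\mathbf a}^2+\Tr H_{\mathbf a}^2=\Tr\rho^2-\frac1D .
\end{equation}
So the second moment is the same for all pure states. The fourth moment
\[
Q(\rho)=\E_{\mathbf a}\left[\Tr G_{\mathbf a}^4+\Tr H_{\mathbf a}^4\right],
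\]
where $\mathbf a$ is uniform, is not.

\begin{proposition}\label{prop-fourth}
If $\rho$ is a tensor product of stabilizer states, one on each site, then
$Q(\rho)\le32B^g$. If $\rho$ is a magic product, then $Q(\rho)\ge64B^g$.
\end{proposition}

\begin{proof}
For a family of matrices $Y=(Y_{\mathbf a})$, let
$\norm{Y}=(\E_{\mathbf a}\norm{Y_{\mathbf a}}_4^4)^{1/4}$. This is a norm, it
is invariant under taking adjoints, and $Q(\rho)=\norm{G}^4+\norm{H}^4$. Since
$B>\frac12$ and $D\ge2^g$, we have $\norm{\id/D}_4=D^{-3/4}\le B^{g/4}$.

The $4$-norm is multiplicative on tensor products, and the $a_i$ are
independent. In the first case, Proposition~\ref{prop-site} therefore gives
$\norm{\Phi(\rho)}=B^{g/4}$. So $\norm{G+\ii H}\le2B^{g/4}$, and each of
$\norm{G},\norm{H}$ is at most $2B^{g/4}$.

In the second case $\norm{\Phi(\rho)}\ge(B')^{g/4}\ge6B^{g/4}$, so
$\norm{G}+\norm{H}\ge5B^{g/4}$. As $x^4+y^4\ge(x+y)^4/8$, we get
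$Q(\rho)\ge\frac{625}{8}B^g$.
\end{proof}

We now make a list $(m_j)_{j\in J}$ of $8D^2$ functions from
$V_{rg}\setminus\{0\}$ to $\{0,\pm1\}$. It has two halves.
\begin{itemize}
\item For each of the $D^2$ choices of $\mathbf a$, the first half contains the
four functions $\pm\mathrm{Re}\,\phi_{\mathbf a}$ and
$\pm\mathrm{Im}\,\phi_{\mathbf a}$.
\item For each of the $g$ sites, the second half contains $4D^2/g$ copies of
the indicator function of the strings supported on that site.
\end{itemize}
The second half serves to penalize entanglement between the sites. For
$0<t\le D^{-2}$, define
\[
N_j(\rho)=\frac{\id+tX_j(\rho)}{D},\qquad
X_j(\rho)=\sum_{v\ne0}m_j(v)\rho_vP_v .
\]
This is the Pauli channel with the strictly positive probabilities
\begin{equation}\label{eq-qj}
q_j(w)=\frac1{D^2}\Bigl(1+t\sum_{v\ne0}m_j(v)(-1)^{[v,w]}\Bigr).
\end{equation}
For uniformly random $j\in J$, consider the average entropy deficit
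\[
F(\rho)=\log D-\E_j\,S(N_j(\rho)).
\]
This is a non-negative convex function of $\rho$.

\begin{proposition}\label{prop-gap}
For every sufficiently small $t>0$ there are $\alpha\ge0$ and $\gamma>0$ such
that $F(\rho)\le\alpha$ for all mixtures $\rho$ of stabilizer states of the
cell, and $F(\rho)\ge\alpha+\gamma$ for all magic products $\rho$.
\end{proposition}

\begin{proof}
By convexity it suffices to consider pure states $\rho$. In this proof we
measure entropy in nats, which only rescales $F$. The constants in the
$\Order(\cdot)$ terms depend on $r$ and $g$, but not on $\rho$. The matrix
$X=X_j(\rho)$ is traceless and has operator norm at most $D^2$. Expanding
$(1+x)\ln(1+x)$, we get
\[
\ln D-S(N_j(\rho))
=\frac1D\Tr\left[\frac{t^2X^2}{2}-\frac{t^3X^3}{6}+\frac{t^4X^4}{12}\right]
+\Order(t^5).
\]

In the first half of the list, $X$ runs through $\pm DG_{\mathbf a}$ and
$\pm DH_{\mathbf a}$. The cubic terms cancel. By~\eqref{eq-GH}, the average
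deficit over this half is
\[
\frac{t^2(D-1)}{4}+\frac{t^4D^3}{24}\,Q(\rho)+\Order(t^5).
\]

In the second half, $X=(d_0\rho'-\id)\otimes\id$, where $\rho'$ is the marginal
of $\rho$ on one site. The deficit depends only on the spectrum of $\rho'$, and
equals $\frac{t^2}{2}(d_0\Tr[(\rho')^2]-1)+\Order(t^3)$. In particular, it
takes exactly the same value $c_t$ for all pure $\rho'$. By convexity it is at
most $c_t$ for every $\rho'$.

Let $F_0=\frac12c_t+\frac18t^2(D-1)$. If $\rho$ is a product of pure states on
the sites, then
\[
F(\rho)=F_0+\frac{t^4D^3}{48}\,Q(\rho)+\Order(t^5).
\]
By Proposition~\ref{prop-fourth}, this is at least
$F_0+\frac43t^4D^3B^g-\Order(t^5)$ for magic products, and at most
$F_0+\frac23t^4D^3B^g+\Order(t^5)$ for products of stabilizer states.

Any other stabilizer state has a mixed marginal $\rho'$ on some site, and then
$\Tr[(\rho')^2]\le\frac12$. For such a state,
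\[
F(\rho)\le F_0-\frac{t^2d_0}{8g}+\Order(t^3).
\]
The three estimates give the claim once $t$ is small enough.
\end{proof}

The gap holds only on average over $j$. To turn it into a gap for one channel,
we apply the same random $N_j$ to many cells, so that the entropy of $j$
becomes negligible. We must then rule out that a stabilizer state entangled
across the cells adapts to $j$. We do this by simulating all the $N_j$ with one
Pauli measurement that does not depend on $j$. The rest of the argument follows
Shor's proof of additivity for entanglement-breaking channels~\cite{Shor}.

\begin{proof}[Proof of Theorem~\ref{thm-channel}]
Let $t\le D^{-2}$ be a power of $\frac12$ for which
Proposition~\ref{prop-gap} holds. Choose an integer $\ell$ with
$\ell\gamma\ge\log|J|+4$, and set
\[
b=rg\ell,\qquad A=\ell\alpha,\qquad q=\E_j\,q_j^{\otimes\ell}.
\]
Thus $R_q=\E_jN_j^{\otimes\ell}$. By~\eqref{eq-qj}, and since $|J|$ is a power
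of two, the probabilities in $q$ are positive and dyadic.

For~(b), write $\Psi=\Psi_1\otimes\dots\otimes\Psi_\ell$, with one factor for
each cell. The entropy of a mixture exceeds the average entropy by at most the
entropy of the weights. So
\[
S(R_q(\Psi))\le\log|J|+\sum_{i=1}^{\ell}\E_j\,S(N_j(\Psi_i))
\le\log|J|+b-\ell(\alpha+\gamma)\le b-A-4 .
\]

For~(c), we implement $N_j$ as follows. Pick a uniformly random $v\ne0$ and
measure $P_v$, with outcome $z=\pm1$. Then prepare
\[
\frac1D\bigl(\id+(D^2-1)\,t\,m_j(v)\,z\,P_v\bigr).
\]
This is a state because $t\le D^{-2}$, and its average over $(v,z)$ is
$N_j(\rho)$. Tensor products and mixtures of such channels again have the form
in~(c). Note that only the preparation depends on $j$.

For~(a), write $R_q^{\otimes k}$ as the average of
$N_{j_1}\otimes\dots\otimes N_{j_{k\ell}}$. The sequence $\mathbf j=(j_i)$ is
constant on runs of length $\ell$, and each $j_i$ is uniform. Fix $\mathbf j$.
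Let $Y_i=(v_i,z_i)$ be the record of the measurement on the $i$-th cell of
$\sigma$, and let $O_i$ be the output for that cell. The outputs $O_{<i}$ are
prepared from the records $Y_{<i}$. By the chain rule and data processing,
\[
S(O_1\cdots O_{k\ell})=\sum_iS(O_i\mid O_{<i})\ge\sum_iS(O_i\mid Y_{<i})
=\sum_i\E_y\,S(N_{j_i}(\sigma_{i,y})),
\]
where $\sigma_{i,y}$ is the state of the $i$-th input cell given $Y_{<i}=y$.
This is a marginal of a stabilizer state, so $F(\sigma_{i,y})\le\alpha$.
Neither $\sigma_{i,y}$ nor the distribution of $y$ depends on $\mathbf j$.
Averaging over $\mathbf j$, and using concavity of entropy, we obtain
\[
S(R_q^{\otimes k}(\sigma))\ge\sum_i\E_y\bigl[\log D-F(\sigma_{i,y})\bigr]
\ge k\ell(\log D-\alpha)=k(b-A). \qedhere
\]
\end{proof}

\section{An explicit insecure pad}\label{sec-pad}

In this section we prove Theorem~\ref{thm-main}. After $k$ uses of $R_q$, a
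stabilizer state is at most $kA$ bits short of maximal entropy, while a magic
product is at least $k(A+4)$ bits short. We follow the channel by a small-bias
pad with about $k(A+2)$ bits of key. This fills the first deficit, but cannot
fill the second. Choosing a rate between two entropies in this way is familiar
from wiretap coding~\cite{Wyner}. That small-bias pads randomize states of high
entropy is the basis of entropically secure encryption~\cite{DS,DD}.

A distribution $s$ on $V_n$ is \emph{$\eta$-biased} if $|\hat s(v)|\le\eta$ for
all $v\ne0$. (This agrees with the usual definition, after exchanging the two
halves of $v$.) We use three known results.

\begin{proposition}[Ambainis and Smith~\cite{AS}]\label{prop-AS}
If $s$ is $\eta$-biased, then for every Hermitian matrix $M$ on $n$ qubits,
\[
\trnorm{R_s(M)-\Tr(M)\frac{\id}{d}}\le\eta\sqrt d\,\norm{M}_F .
\]
\end{proposition}

Indeed, $R_s$ multiplies the Frobenius norm of the traceless part of $M$ by at
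most $\eta$, and the trace norm is at most $\sqrt d$ times the Frobenius norm.

\begin{proposition}[Alon, Goldreich, H{\aa}stad, and
Peralta~\cite{AGHP}]\label{prop-AGHP}
For all positive integers $n,u$ there is a pad on $n$ qubits with $2u$ bits of
key and bias at most $\lceil2n/u\rceil\,2^{-u}$. It can be computed in time
polynomial in $n$ and $u$.
\end{proposition}

This is the form given in~\cite[Section~2]{DN}, with surplus coordinates
discarded.

\begin{theorem}[McDiarmid~\cite{McDiarmid}]\label{thm-McD}
Let $Y$ be a function of $k$ independent random variables that changes by at
most $a$ when any one of them is changed. For $x\ge0$, each of the events
$Y\ge\E Y+x$ and $Y\le\E Y-x$ has probability at most $\exp(-2x^2/(ka^2))$.
\end{theorem}

Let $b,A,q$ be as in Theorem~\ref{thm-channel}. Let $\kappa>1$ be an upper
bound on the ratio of any two probabilities in $q$. For $k\ge1$, put
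\[
\beta=\exp\left(-\frac{2k}{(\log\kappa)^2}\right),\qquad
\theta=2^{-k(b-A-1)} .
\]
We first convert the entropy bounds into bounds on eigenvalues.

\begin{proposition}\label{prop-spectrum}
\begin{enumerate}
\item Let $\rho$ be a state on $bk$ qubits with $\xi(\rho)\le\xi$. Then
$R_q^{\otimes k}(\rho)=\omega'+\omega''$, where $\omega',\omega''\ge0$,
$\norm{\omega'}_F^2\le\xi\theta$, and $\Tr\omega''\le\xi\beta$.
\item Let $\Psi$ be a magic product on $bk$ qubits. Then
$R_q^{\otimes k}(\Psi)$ has weight at least $1-\beta$ on a subspace of
dimension at most $2^{k(b-A-3)}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\sigma$ be a stabilizer state with Lagrangian $L$. Draw
$e=(e_1,\dots,e_k)$ from $q^{\otimes k}$, and let
$Y=-\log q^{\otimes k}(e+L)$. The eigenvalues of $R_q^{\otimes k}(\sigma)$ are
the probabilities of the cosets of $L$, so
$\E Y=S(R_q^{\otimes k}(\sigma))\ge k(b-A)$. Changing one $e_i$ translates the
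coset $e+L$ by a vector supported on the $i$-th group of $b$ qubits. This
changes the probability of each element of the coset by a factor of at most
$\kappa$, and hence changes $Y$ by at most $\log\kappa$. By
Theorem~\ref{thm-McD} with $x=k$, the eigenvalues larger than $\theta$ sum to
at most $\beta$. Therefore
\[
R_q^{\otimes k}(\sigma)\le\theta\id+M
\quad\text{for some } M\ge0 \text{ with } \Tr M\le\beta .
\]
By averaging, the same holds for mixtures of stabilizer states. So
$\omega=R_q^{\otimes k}(\rho)$ satisfies $\omega-\xi\theta\id\le\xi M$ for such
an $M$. Let $\omega''$ be the positive part of $\omega-\xi\theta\id$, and let
$\omega'=\omega-\omega''$. Taking the trace of the inequality on the support of
$\omega''$ gives $\Tr\omega''\le\xi\beta$. Also $0\le\omega'\le\xi\theta\id$
and $\Tr\omega'\le1$, which gives $\norm{\omega'}_F^2\le\xi\theta$.

For the second claim, $R_q^{\otimes k}(\Psi)$ is a tensor product of $k$
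states, each of entropy at most $b-A-4$. For any state $\tau$ on $b$ qubits we
have $\sum_wP_w\tau P_w=2^b\id$, so the eigenvalues of each factor are within a
ratio $\kappa$ of one another. Draw an eigenvector of each factor independently,
with probability equal to its eigenvalue, and let $2^{-Y}$ be the product of
the $k$ eigenvalues. Then $\E Y\le k(b-A-4)$. By Theorem~\ref{thm-McD}, the
eigenvalues of $R_q^{\otimes k}(\Psi)$ that are at least $2^{-k(b-A-3)}$ sum to
at least $1-\beta$. There are at most $2^{k(b-A-3)}$ of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Let $k=C_1\lambda$, where the integer $C_1$ depends only on $b$ and $\kappa$,
and is so large that for all $\lambda\ge1$,
\begin{equation}\label{eq-k}
2^{\lambda+1}\beta+16\,b\,2^{(\lambda-k)/2}\le2^{-\lambda-1}.
\end{equation}
Set $C=bC_1$, and split the message into the first $bk=C\lambda$ qubits and the
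remaining $n'$ qubits. Let $s_1$ and $s_2$ be the pads from
Proposition~\ref{prop-AGHP} for the two parts, with parameters
\[
u_1=\lceil k(A+2)/2\rceil,\qquad u_2=\lceil n'/2\rceil+\lambda+3 .
\]
(If $n'=0$ we omit $s_2$.) Since $u_1\ge k$, the bias of $s_1$ is at most
$\eta=2b\,2^{-k(A+2)/2}$. The bias of $s_2$ is at most $2^{-n'/2-\lambda-1}$,
so by Proposition~\ref{prop-AS} it has error at most $2^{-\lambda-1}$ on every
state. Our pad is defined by
\[
R_p=R_1\otimes R_{s_2},\qquad R_1=R_{s_1}\circ R_q^{\otimes k}.
\]
The distribution $q$ is a fixed table of dyadic rationals, so it can be sampled
exactly from a constant number of random bits. The key thus has
$\Order(k)+2u_1+2u_2\le n+\Order(\lambda)$ bits, and the Pauli operator can be
computed in polynomial time.

Suppose first that $\xi(\rho)\le2^\lambda$. The marginal $\rho_1$ on the first
part then also has $\xi(\rho_1)\le2^\lambda$. By
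Propositions~\ref{prop-spectrum} and~\ref{prop-AS}, and
inequality~\eqref{eq-k},
\[
\trnorm{R_1(\rho_1)-\frac{\id}{2^{bk}}}
\le2^{\lambda+1}\beta+\eta\sqrt{2^{bk}\,2^\lambda\,\theta}
=2^{\lambda+1}\beta+2b\,2^{(\lambda-k)/2}\le2^{-\lambda-1}.
\]
By Theorem~\ref{thm-channel}(c), applying $R_1$ to the first part of $\rho$
leaves a mixture of states that are products across the two parts. Applying
$R_{s_2}$ to each of them shows that $R_p(\rho)$ is within $2^{-\lambda-1}$ of
$R_1(\rho_1)\otimes\id/2^{n'}$. Hence $\Delta_p(\rho)\le2^{-\lambda}$.

Suppose now that $\rho_1$ is a magic product. Take the subspace given by
Proposition~\ref{prop-spectrum}, and form the span of its images under the
Pauli operators in the support of $s_1$. There are at most
$2^{2u_1}\le4\cdot2^{k(A+2)}$ such operators, so the span has dimension at most
$4\cdot2^{k(b-1)}$. Let $\Pi$ be the projector onto the span, tensored with the
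identity on the second part. Then
\[
\Tr\bigl(\Pi R_p(\rho)\bigr)\ge1-\beta,\qquad
\frac{\Tr\Pi}{d}\le4\cdot2^{-k}.
\]
By~\eqref{eq-k},
$\Delta_p(\rho)\ge2-2\beta-8\cdot2^{-k}\ge2-2^{-\lambda}$.

The last claim follows by random coding. Choose $w_1,\dots,w_{2^\lambda}$
independently and uniformly from $V_n$. Let $\Pi_i=P_{w_i}\Pi P_{w_i}$, and
\[
\omega_i=R_p(P_{w_i}\rho P_{w_i})=P_{w_i}R_p(\rho)P_{w_i}.
\]
With $\Gamma=\sum_i\Pi_i$, the operators
$M_i=\Gamma^{-1/2}\Pi_i\Gamma^{-1/2}$ extend to a measurement. The
Hayashi--Nagaoka inequality~\cite[Lemma~2]{HN} states that
$\id-M_i\le2(\id-\Pi_i)+4\sum_{j\ne i}\Pi_j$. For $j\ne i$ we have
$\E\Tr(\Pi_j\omega_i)=\Tr\Pi/d$. The expected probability of error is thus at
most $2\beta+16\cdot2^{\lambda-k}\le2^{-\lambda}$, and some choice of the $w_i$
attains this bound.
\end{proof}

\section{The security of typical states}\label{sec-typical}

In this section we prove Theorem~\ref{thm-typical}. Let $\nu(w)=p(w)-1/d^2$,
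and call $w$ \emph{heavy} if $\nu(w)>1/d$. We measure the distance of $p$ from
the uniform distribution by
\[
\Lambda=\Lambda_1+\Lambda_2,\qquad
\Lambda_1=\sum_{w\text{ heavy}}\nu(w),\qquad
\Lambda_2=d\sum_{w\text{ not heavy}}\nu(w)^2 .
\]
We show that a random Lagrangian detects $\Lambda$, and that $\Lambda$ controls
the error on a random state.

\begin{proposition}\label{prop-Lambda}
If $p$ satisfies the stabilizer conditions with error $\epsilon$, then
$\Lambda\le18\epsilon$.
\end{proposition}

\begin{proof}
Let $h(w)=\min\{d\nu(w),1\}$, so that $|h|\le1$. Let $\bar h$ be the mean of
$h$, and let $f=h-\bar h$. As $\nu$ sums to zero,
\[
\sum_w\nu(w)f(w)=\sum_w|\nu(w)h(w)|=\Lambda,\qquad
\norm{f}_2^2\le\norm{h}_2^2\le d\Lambda .
\]
Further, $\bar h^2\le\norm{h}_2^2/d^2\le\Lambda/2$ and $\sum_w|\nu(w)|\le2$.
Therefore
\begin{equation}\label{eq-nuf}
\sum_w|\nu(w)|f(w)^2\le2\sum_w|\nu(w)|h(w)^2+4\bar h^2\le4\Lambda .
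\end{equation}

Let $L$ be a uniformly random Lagrangian. The symplectic group acts
transitively on non-zero vectors, and on pairs of distinct commuting non-zero
vectors. Counting these, we get for distinct non-zero $v,v'$,
\[
\Pr[v\in L]=\frac1{d+1},\qquad
\Pr[v,v'\in L]=\frac{1+(-1)^{[v,v']}}{(d+1)(d+2)} .
\]
Define $f_L(w)=\sum_{v\in L}f(w+v)$, which is constant on the cosets of $L$.
Fix $w$ and write $f_L(w)=f(w)+U$. Since $f$ sums to zero,
$\E_LU=-f(w)/(d+1)$. The $d^2\times d^2$ matrix with entries $(-1)^{[v,v']}$
has operator norm $d$. Hence
\[
\E_LU^2\le\frac{\norm{f}_2^2}{d+1}
+\frac{f(w)^2+d\bigl(\norm{f}_2^2-f(w)^2\bigr)}{(d+1)(d+2)}
\le\frac{2\norm{f}_2^2}{d}\le2\Lambda .
\]
It follows that
\begin{equation}\label{eq-fL}
\E_Lf_L(w)=\frac{d}{d+1}f(w),\qquad \E_Lf_L(w)^2\le f(w)^2+2\Lambda .
\end{equation}

The stabilizer conditions say that $\sum_K|\nu(K)|\le\epsilon$, where $K$ runs
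over the cosets of $L$. By the Cauchy--Schwarz inequality,
\[
\sum_w\nu(w)f_L(w)=\sum_K\nu(K)f_L(K)
\le\Bigl(\epsilon\sum_w|\nu(w)|f_L(w)^2\Bigr)^{1/2}.
\]
We average over $L$, and use~\eqref{eq-nuf}, \eqref{eq-fL}, and the concavity
of the square root. This gives $\frac{d}{d+1}\Lambda\le\sqrt{8\epsilon\Lambda}$.
Since $d\ge2$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-typical}]
Write $\nu=\nu_1+\nu_2$, where $\nu_1$ is the restriction of $\nu$ to the heavy
strings. Then $R_p(\psi)-\id/d=R_{\nu_1}(\psi)+R_{\nu_2}(\psi)$. The first term
has trace norm $\Lambda_1\le\min\{1,\Lambda\}\le\sqrt\Lambda$.

For a Haar-random state, $\E\,\psi_v^2=1/(d+1)$ for all $v\ne0$. Since $\nu_2$
sums to $-\Lambda_1$,
\[
\E\norm{R_{\nu_2}(\psi)}_F^2
=\sum_{w,w'}\nu_2(w)\nu_2(w')\,\E\,\psi_{w+w'}^2
=\frac{\Lambda_2+\Lambda_1^2}{d+1}\le\frac{\Lambda}{d}.
\]
So the second term has expected trace norm at most $\sqrt\Lambda$. By
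Proposition~\ref{prop-Lambda},
$\E\,\Delta_p(\psi)\le2\sqrt{18\epsilon}\le9\sqrt\epsilon$.
\end{proof}

\appendix

\section{Proofs of auxiliary claims}\label{app}

We collect here three standard arguments that were quoted in the introduction.

\paragraph{Circuits with few non-Clifford gates.}
A one-qubit unitary is a linear combination of four Pauli operators. The
coefficients have $\ell_2$ norm $1$, and hence $\ell_1$ norm at most $2$. A
state prepared by Clifford gates and $m$ such unitaries therefore has the form
$\ket\varphi=\sum_ic_i\ket{\sigma_i}$, with stabilizer vectors $\ket{\sigma_i}$
and $\sum_i|c_i|\le2^m$. By the Cauchy--Schwarz inequality,
$\density\varphi\le\bigl(\sum_i|c_i|\bigr)\sum_i|c_i|\,\density{\sigma_i}$. So
$\xi\le4^m$.

\paragraph{Circuits with few $\mathrm{T}$ gates.}
This is a robustness argument in the style of Howard and Campbell~\cite{HC}.
Let $\mathrm{S}=\mathrm{T}^2$, which is a Clifford gate. Comparing matrix
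entries shows that
\[
\mathrm{T}\rho\mathrm{T}^\dagger=\tfrac12\,\rho
+\tfrac1{\sqrt2}\,\mathrm{S}\rho\mathrm{S}^\dagger
+\bigl(\tfrac12-\tfrac1{\sqrt2}\bigr)\,\mathrm{Z}\rho\mathrm{Z}.
\]
The coefficients sum to $1$, and their absolute values sum to $\sqrt2$. A state
$\rho$ prepared with $m$ such gates is thus an affine combination of stabilizer
states, with coefficients of $\ell_1$ norm at most $2^{m/2}$. The triangle
inequality gives $\Delta_p(\rho)\le2^{m/2}\epsilon$.

\paragraph{Shortening the key.}
We use the sampling argument of~\cite[Section~3]{DN}, together with Aubrun's
observation that a net of constant mesh is enough~\cite{Aubrun}. Let $p$ be any
distribution on $V_n$, and let $p'$ be the empirical distribution of $m$
independent samples from $p$. For a pure state $\psi$, let
$Y_\psi=\trnorm{R_{p'}(\psi)-R_p(\psi)}$. By independence,
$\E\norm{R_{p'}(\psi)-R_p(\psi)}_F^2\le1/m$, so $\E Y_\psi\le\sqrt{d/m}$.
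Changing one sample changes $Y_\psi$ by at most $2/m$. By
Theorem~\ref{thm-McD}, $\Pr[Y_\psi\ge5\sqrt{d/m}\,]\le e^{-8d}$.

The pure states have a $\frac12$-net in trace norm with at most $10^{2d}$
elements~\cite{HLSW}. So for some choice of the samples,
$Y_\psi\le5\sqrt{d/m}$ throughout the net. Let $Y^*$ be the maximum of $Y_\psi$
over all pure states. By the spectral decomposition,
$\trnorm{R_{p'}(M)-R_p(M)}\le Y^*\trnorm{M}$ for all Hermitian $M$. Hence
$Y^*\le5\sqrt{d/m}+\frac12Y^*$, that is, $Y^*\le10\sqrt{d/m}$.

With $m=2^{n+2\lambda+7}$, the outputs of $R_{p'}$ and $R_p$ are within
$2^{-\lambda}$ of each other on every state. If $p$ is the pad of
Theorem~\ref{thm-main}, then $p'$ has both of the properties listed there, with
each error $2^{-\lambda}$ replaced by $2^{1-\lambda}$.

\begin{thebibliography}{99}

\bibitem{AGHP} N.~Alon, O.~Goldreich, J.~H{\aa}stad, and R.~Peralta.
Simple constructions of almost $k$-wise independent random variables.
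\emph{Random Structures and Algorithms}, 3(3):289--304, 1992.

\bibitem{AMTW} A.~Ambainis, M.~Mosca, A.~Tapp, and R.~de~Wolf.
Private quantum channels. In \emph{Proceedings of FOCS}, pages 547--553, 2000.

\bibitem{AS} A.~Ambainis and A.~Smith.
Small pseudo-random families of matrices: Derandomizing approximate quantum
encryption. In \emph{Proceedings of RANDOM}, 2004. arXiv:quant-ph/0404075.

\bibitem{Aubrun} G.~Aubrun.
On almost randomizing channels with a short Kraus decomposition.
\emph{Communications in Mathematical Physics}, 288:1103--1116, 2009.

\bibitem{DD} S.~P. Desrosiers and F.~Dupuis.
Quantum entropic security and approximate quantum encryption.
arXiv:0707.0691, 2007.

\bibitem{Dickinson} P.~Dickinson.
Approximate private quantum channels. arXiv:quant-ph/0611037, 2006.

\bibitem{DN} P.~A. Dickinson and A.~Nayak.
Approximate randomization of quantum states with fewer bits of key.
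arXiv:quant-ph/0611033, 2006.

\bibitem{DS} Y.~Dodis and A.~Smith.
Entropic security and the encryption of high entropy messages.
In \emph{Proceedings of TCC}, 2005.

\bibitem{Gaps}
\emph{Exponential gaps and adaptivity--magic tradeoffs in distinguishing
magic-free states.} arXiv:2612.20382, 2026.

\bibitem{HN} M.~Hayashi and H.~Nagaoka.
General formulas for capacity of classical-quantum channels.
\emph{IEEE Transactions on Information Theory}, 49(7):1753--1768, 2003.

\bibitem{HLSW} P.~Hayden, D.~Leung, P.~W. Shor, and A.~Winter.
Randomizing quantum states: Constructions and applications.
\emph{Communications in Mathematical Physics}, 250:371--391, 2004.

\bibitem{HC} M.~Howard and E.~Campbell.
Application of a resource theory for magic states to fault-tolerant quantum
computing. \emph{Physical Review Letters}, 118:090501, 2017.

\bibitem{King} C.~King.
Additivity for unital qubit channels.
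\emph{Journal of Mathematical Physics}, 43:4641--4653, 2002.

\bibitem{KG} R.~Kueng and D.~Gross.
Qubit stabilizer states are complex projective 3-designs.
arXiv:1510.02767, 2015.

\bibitem{Ledoux} M.~Ledoux.
\emph{The Concentration of Measure Phenomenon}.
American Mathematical Society, 2001.

\bibitem{LOH} L.~Leone, S.~F.~E. Oliviero, and A.~Hamma.
Stabilizer R\'enyi entropy. \emph{Physical Review Letters}, 128:050402, 2022.

\bibitem{McDiarmid} C.~McDiarmid.
On the method of bounded differences.
In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press,
1989.

\bibitem{NC} M.~A. Nielsen and I.~L. Chuang.
\emph{Quantum Computation and Quantum Information}.
Cambridge University Press, 2000.

\bibitem{SRPOC} J.~R. Seddon, B.~Regula, H.~Pashayan, Y.~Ouyang, and
E.~T. Campbell.
Quantifying quantum speedups: Improved classical simulation from tighter magic
monotones. \emph{PRX Quantum}, 2:010345, 2021.

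\bibitem{Shor} P.~W. Shor.
Additivity of the classical capacity of entanglement-breaking quantum channels.
\emph{Journal of Mathematical Physics}, 43:4334--4340, 2002.

\bibitem{SLH} J.~Stempin, S.~Llorens, and F.~Huber.
Counterexamples to the fractional coloring conjecture for triply efficient
shadow tomography. arXiv:2608.20113, 2026.

\bibitem{Wyner} A.~D. Wyner.
The wire-tap channel. \emph{Bell System Technical Journal}, 54(8):1355--1387,
1975.

\bibitem{XSW} Z.-P. Xu, R.~Schwonnek, and A.~Winter.
Bounding the joint numerical range of Pauli strings by graph parameters.
arXiv:2308.00753, 2023.

\end{thebibliography}

\end{document}
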